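\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{A Short Convergence Proof for the\\ Communication Efficient Distributed Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Liu, Chen, Luo and Lui: their distributed Newton method C2EDEN reaches an $(\epsilon,\sqrt{dL\epsilon})$-second-order stationary point in $\mathcal O(\sqrt{dL}\,\epsilon^{-3/2})$ steps, where $d$ is the dimension and the Hessian is $L$-Lipschitz. We treat the Taylor remainder and the delay of the Hessian as one error. A single scalar then controls the gradient, the negative curvature and the loss of descent, and one triangle inequality bounds it over the whole run. We obtain the theorem with its original parameter $M=12dL$ and a smaller constant. The same one-step lemma also gives the local superlinear rate for strongly-convex objectives.
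\end{abstract}

\section{Introduction}

In distributed optimization, a server and $n$ clients cooperate to solve
\begin{align}\label{eq:obj}
\min_{x\in\R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where only the $i$-th client can evaluate $f_i$. Cubic-regularized Newton steps~\cite{NP} converge quickly, but a Hessian is too large to transmit in every round. The C2EDEN method of Liu, Chen, Luo and Lui~\cite{LCLL} sends one column per round, so the server works with a Hessian that is between $d$ and $2d-1$ rounds old. Their main result~\cite[Theorem 3.5]{LCLL} says that this delay costs only a factor $\sqrt d$ in the nonconvex iteration bound.

The difficulty is that a step computed from an old Hessian may increase $f$, and earlier steps must pay for the increase. We know three closely related ways to do this accounting.
\begin{itemize}
\item Doikov, Chayti and Jaggi~\cite[Theorem 2.1]{DCJ} prove a one-step inequality that splits the progress into a stationarity measure, a cubic gain and a cubic penalty for the delay. The proof in~\cite{LCLL} imports this inequality. It absorbs the penalties through three lemmas on sequences, one proved by induction, and treats complete epochs and the last epoch separately.
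\item Wang, Zhou, Liang and Lan~\cite{WZLL} allow a Hessian error proportional to the previous step. They first bound the sum of the cubed step lengths, then select two consecutive short steps and estimate the gradient and the curvature there. Errors controlled by several past steps appear in the adaptive method of Gratton, Jerad and Toint~\cite{GJT}.
\item Chayti and Jaggi~\cite{CJ} allow variable delays and an inexact initial matrix, and let the regularization grow with the delay. They bound sums of past steps in a weighted cubic norm, using an overlap count and weighted Hardy inequalities. Their gradient and curvature bounds hold at separately chosen iterates.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Analyses of cubic Newton steps with outdated or inexact Hessians.}\label{tbl}
\smallskip
\begin{tabular}{lll}
\toprule
Analysis & Matrix in use & How the errors are absorbed\\
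\midrule
Wang et al.~\cite{WZLL} & error tied to the last step & split products, shift the index\\
Doikov et al.~\cite{DCJ} & start of the current epoch & cubic penalty, summed by epochs\\
Liu et al.~\cite{LCLL} & start of the previous epoch & penalty of \cite{DCJ}, three sequence lemmas\\
Chayti and Jaggi~\cite{CJ} & variable delay & overlap count, Hardy inequalities\\
\midrule
This paper & any bounded delay & one triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

The analyses in Table~\ref{tbl} expand $f$ with the Hessian at the current iterate. They therefore carry two errors, the Taylor remainder and the error of the matrix in use. We compare the matrix in use directly with the Hessians along the step, so the current step is just one more term of the delay. This has the following consequences.
\begin{itemize}
\item All one-step estimates come from one matrix inequality (Lemma~\ref{lem:step}). They involve no Lipschitz constant and no Young inequality with tuned weights, and the inequality of~\cite{DCJ} is not needed.
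\item One scalar sequence certifies both stationarity conditions at the same iterate. It is a linear combination of shifted copies of the sequence of step lengths, so the triangle inequality in $\ell_3$ bounds it. The global proof has no epochs, induction or boundary cases.
\item The local rate~\cite[Theorem 3.6]{LCLL} follows from the same lemma.
\end{itemize}
The optimality conditions of the cubic step, and the estimates for an exact Hessian that Lemma~\ref{lem:step} adapts, are due to Nesterov and Polyak~\cite{NP}. The idea of asking for descent only over the whole run is from~\cite{WZLL}, and cubed sums of past steps are bounded by sums of cubes in~\cite{DCJ,LCLL,CJ}. Our contribution is the reduction to one error and one sequence. The proofs below rely on no cited result.

\paragraph{Paper Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} recalls the method and proves both convergence theorems. Section~\ref{sec:con} concludes.

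\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $I$ for the identity, $e_1,\dots,e_d$ for the coordinate vectors, and $\lambda_{\min}$ for the least eigenvalue. For a finite sequence $a$, let $\|a\|_3=(\sum_k|a_k|^3)^{1/3}$. The assumptions are those of~\cite{LCLL}.

\begin{assumption}\label{ass:lip}
Every $f_i$ is twice differentiable, and for some $L>0$ we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\R^d$.
\end{assumption}

The global theorem uses the first of the next two assumptions, and the local theorem uses the second.

\begin{assumption}\label{ass:low}
The value $f^*\triangleq\inf_x f(x)$ is finite.
\end{assumption}

\begin{assumption}\label{ass:sc}
For some $\mu>0$ we have $\nabla^2f(x)\succeq\mu I$ for all $x\in\R^d$.
\end{assumption}

\begin{definition}
A point $x$ is an $(\epsilon,\eta)$-second-order stationary point if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\eta I$.
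\end{definition}

\section{Algorithm and Main Results}\label{sec:main}

We reduce the method to a recursion and then analyze that recursion.

\subsection{The C2EDEN Method}

For a vector $g$ and a symmetric matrix $H$, let $\mathrm T_M(g,H;x)=x+s$, where $s$ is any global minimizer of the model
\begin{align}\label{eq:model}
u\mapsto\ip gu+\frac12\ip{Hu}u+\frac M6\|u\|^3 .
\end{align}
A minimizer exists if $M>0$, or if $M=0$ and $H\succ0$.

C2EDEN spends its first $d$ rounds collecting the columns of $\nabla^2f(x_0)$, so that $x_0=x_1=\dots=x_d$. In round $k=td+p$, with $t\ge1$ and $0\le p<d$, the $i$-th client sends $\nabla f_i(x_k)$ and $\nabla^2f_i(x_{td})e_{p+1}$. The server averages these vectors and takes a cubic step with the Hessian completed in the previous epoch of $d$ rounds. Thus, for $k\ge d$,
\begin{align}\label{eq:update}
x_{k+1}=\mathrm T_M\big(\nabla f(x_k),\nabla^2f(x_{\tau(k)});x_k\big),
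\qquad \tau(k)=d\big(\fl{k/d}-1\big).
\end{align}
In particular, at most $2d$ steps lead from $x_{\tau(k)}$ to $x_{k+1}$.

\subsection{Convergence Analysis}

Both theorems rest on the following lemma. It compares the shift $\sigma$ that the cubic term adds to $H$ with the error $\delta$ of $H$ along the step.

\begin{lemma}\label{lem:step}
Let $f$ be twice continuously differentiable, let $x^+=\mathrm T_M(\nabla f(x),H;x)$, and put $r=\|x^+-x\|$ and $\sigma=Mr/2$. If $\|\nabla^2f(y)-H\|\le\delta$ for all $y$ on the segment $[x,x^+]$, then
\begin{align}\label{eq:step}
\nabla^2f(x^+)\succeq-(\sigma+\delta)I,\qquad
\|\nabla f(x^+)\|\le(\sigma+\delta)r,\qquad
f(x)-f(x^+)\ge\tfrac12(\sigma-\delta)r^2 .
\end{align}
\end{lemma}

\begin{proof}
Let $s=x^+-x$ and $B=H+\sigma I$. We first verify the classical conditions~\cite{NP}
\begin{align}\label{eq:opt}
\nabla f(x)=-Bs\qquad\text{and}\qquad B\succeq0 .
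\end{align}
The equation says that the gradient of the model~\eqref{eq:model} vanishes at $s$. If $s=0$, then $B$ is the Hessian of the model at its minimizer, so $B\succeq0$. If $s\ne0$, then on the sphere $\|u\|=r$ the model equals $\frac12\ip{B(u-s)}{u-s}$ plus a constant. Comparing $s$ with its reflection $u=s-2\ip sv v$ gives $\ip sv^2\ip{Bv}v\ge0$ for every unit vector $v$, and $B\succeq0$ follows by continuity.

Now put $E_\theta=\nabla^2f(x+\theta s)-B$ for $\theta\in[0,1]$. The hypothesis says that
\begin{align}\label{eq:sandwich}
-(\sigma+\delta)I\preceq E_\theta\preceq-(\sigma-\delta)I,
\end{align}
and in particular $\|E_\theta\|\le\sigma+\delta$. By $\nabla f(x)=-Bs$ and Taylor's theorem, for some $\xi\in[0,1]$,
\begin{align*}
\nabla^2f(x^+)=B+E_1,\qquad
\nabla f(x^+)=\int_0^1E_\theta s\,\mathrm d\theta,\qquad
f(x)-f(x^+)=\tfrac12\ip{(B-E_\xi)s}s .
\end{align*}
Inserting $B\succeq0$ and~\eqref{eq:sandwich} gives the three claims.
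\end{proof}

\subsubsection{The Analysis in Nonconvex Case}

As in~\cite{DCJ,LCLL}, we measure stationarity by
\begin{align*}
\gamma(x)\triangleq\max\left\{-\frac{\lambda_{\min}(\nabla^2f(x))^3}{648M^2},\ \frac{\|\nabla f(x)\|^{3/2}}{72\sqrt{2M}}\right\}.
\end{align*}
The next statement is~\cite[Theorem 3.5]{LCLL}, with the bound improved by a factor $8$ and the iteration count made explicit.

\begin{theorem}\label{thm:global}
Under Assumptions~\ref{ass:lip} and~\ref{ass:low}, C2EDEN with $M=12dL$ satisfies, for every $K>d$,
\begin{align}\label{eq:global}
\min_{d<i\le K}\gamma(x_i)\le\frac{f(x_0)-f^*}{8(K-d)} .
\end{align}
If moreover $\epsilon>0$ and $K-d\ge648\sqrt{dL}\,(f(x_0)-f^*)\,\epsilon^{-3/2}$, then some $x_i$ with $d<i\le K$ is an $(\epsilon,\sqrt{dL\epsilon})$-second-order stationary point.
\end{theorem}

\begin{proof}
Let $r_k=\|x_{k+1}-x_k\|$ and $\sigma_k=Mr_k/2$, and set both to zero for all integers $k<d$. Every point of $[x_k,x_{k+1}]$ is within distance $r_k+r_{k-1}+\dots+r_{k-2d+1}$ of $x_{\tau(k)}$. So Lemma~\ref{lem:step} applies to each step $k\ge d$ with
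\begin{align*}
\delta_k=L\sum_{j=0}^{2d-1}r_{k-j}=\frac1{6d}\sum_{j=0}^{2d-1}\sigma_{k-j}.
\end{align*}
Put $\rho_k=\sigma_k+\delta_k$. Since $r_k=2\sigma_k/M\le2\rho_k/M$ and $3\sigma_k^2\delta_k\le\rho_k^3-\sigma_k^3$, the lemma gives
\begin{gather}
\nabla^2f(x_{k+1})\succeq-\rho_kI,\qquad\|\nabla f(x_{k+1})\|\le\frac{2\rho_k^2}M,\label{eq:cert}\\
f(x_k)-f(x_{k+1})\ge\frac2{M^2}\big(\sigma_k^3-\sigma_k^2\delta_k\big)\ge\frac2{3M^2}\big(4\sigma_k^3-\rho_k^3\big).\label{eq:descent}
\end{gather}

Regard $\sigma$ and $\rho$ as sequences indexed by $d\le k<K$. Each shifted sequence $(\sigma_{k-j})_k$ consists of zeros followed by an initial part of $\sigma$, so its norm is at most $\|\sigma\|_3$. By the triangle inequality,
\begin{align}\label{eq:triangle}
\|\rho\|_3\le\Big(1+\frac{2d}{6d}\Big)\|\sigma\|_3=\frac43\|\sigma\|_3,
\qquad\text{hence}\qquad\|\rho\|_3^3\le3\|\sigma\|_3^3 .
\end{align}
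Summing~\eqref{eq:descent} therefore yields
\begin{align*}
f(x_0)-f^*\ge f(x_d)-f(x_K)\ge\frac2{3M^2}\Big(\frac43-1\Big)\|\rho\|_3^3
\ge\frac{2(K-d)}{9M^2}\,\rho_\ell^3,
\end{align*}
where $\rho_\ell$ is the smallest entry of $\rho$.

Both claims hold with $i=\ell+1$. Indeed, \eqref{eq:cert} gives
\begin{align*}
\gamma(x_{\ell+1})\le\max\left\{\frac{\rho_\ell^3}{648M^2},\frac{\rho_\ell^3}{36M^2}\right\}\le\frac{f(x_0)-f^*}{8(K-d)} .
\end{align*}
Since $9M^2/2=648d^2L^2$, the condition on $K$ gives $\rho_\ell\le\sqrt{dL\epsilon}$. Then~\eqref{eq:cert} shows that $\nabla^2f(x_{\ell+1})\succeq-\sqrt{dL\epsilon}\,I$ and $\|\nabla f(x_{\ell+1})\|\le\epsilon/6$.
\end{proof}

\begin{remark}
The last absorption step in~\cite{LCLL} requires $M/48\ge77(d+1)^3L^3/M^2$. For $M=12dL$ this reads $36d^3\ge77(d+1)^3$, which fails. That step is valid for $M\ge16(d+1)L$, so the order of the rate in~\cite{LCLL} is unaffected. Theorem~\ref{thm:global} shows that the statement is also true with the announced parameter.
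\end{remark}

\begin{remark}
The schedule enters the proof only through the bound $2d$. If $1\le k+1-\tau(k)\le D$ for all $k$ and $M\ge6DL$, then the factor in~\eqref{eq:triangle} becomes $1+2DL/M\le4/3$, and~\eqref{eq:global} follows in the same way. With $D=m$ and the idle initial rounds removed, this covers the lazy Hessian method of~\cite{DCJ} with its parameter $M=6mL$.
\end{remark}

\subsubsection{The Analysis in Strongly-Convex Case}

We now prove~\cite[Theorem 3.6]{LCLL}. As in~\cite{DCJ,LCLL}, the argument passes through a product recursion for the gradient norms. Here that recursion comes from Lemma~\ref{lem:step}.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{ass:lip} and~\ref{ass:sc}, run C2EDEN with any $M\ge0$ from a point with $\|\nabla f(x_0)\|\le\mu^2/(2(M+3L))$. Then for $k=td+p$ with $t\ge1$ and $0\le p<d$,
\begin{align*}
\|\nabla f(x_k)\|\le\frac{\mu^2}{M+3L}\,2^{-h(k)},
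\qquad h(k)=\big((1+d)^{t\bmod2}+p\big)(1+d)^{\fl{t/2}-1}.
\end{align*}
\end{theorem}

\begin{proof}
Let $g_k=\|\nabla f(x_k)\|$, and for $k\ge d$ let $G_k=\max\{g_k,g_{\tau(k)}\}$. The matrix $B$ in~\eqref{eq:opt} now satisfies $B\succeq\mu I$, so $\|x_{k+1}-x_k\|\le g_k/\mu$. Strong convexity also gives $\|x_k-x_{\tau(k)}\|\le\|\nabla f(x_k)-\nabla f(x_{\tau(k)})\|/\mu\le2G_k/\mu$. Hence Lemma~\ref{lem:step} applies with $\delta=3LG_k/\mu$ and $\sigma\le MG_k/\mu$. In terms of $u_k=(M+3L)g_k/\mu^2$, its gradient bound and the initial condition give
\begin{align}\label{eq:rec}
u_{k+1}\le u_k\max\{u_k,u_{\tau(k)}\}\quad(k\ge d),\qquad u_0=\dots=u_d\le\tfrac12 .
\end{align}
Define $a_0=\dots=a_d=1$ and $a_{k+1}=a_k+a_{\tau(k)}$ for $k\ge d$. This sequence is nondecreasing, so~\eqref{eq:rec} gives $u_k\le2^{-a_k}$ by induction.

For $t\ge1$ and $0\le p\le d$ we have $a_{td+p}=a_{td}+p\,a_{(t-1)d}$. Taking $p=d$ shows that $a_{(t+1)d}\ge(1+d)a_{(t-1)d}$, and so $a_{td}\ge(1+d)^{\fl{t/2}}$ for all $t\ge0$. For $k=td+p$ as in the statement, it follows that
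\[
a_k\ge(1+d)^{\fl{t/2}}+p\,(1+d)^{\fl{t/2}-1}\ge h(k).\qedhere
\]
\end{proof}

\begin{remark}
Unless the minimizer is reached in finitely many steps, \eqref{eq:rec} gives $g_{k+1}/g_k\le2^{-a_{\tau(k)}}\to0$. The gradient norms thus converge Q-superlinearly.
\end{remark}

\section{Conclusion}\label{sec:con}

We have derived both convergence theorems for C2EDEN from one comparison between the shift of the cubic step and the Hessian error along that step. With $M=12dL$, the error bound is exactly one third of the average of the last $2d$ shifts. It may exceed the shift in a single round, but in the $\ell_3$ norm over the run it is at most one third as large, and this gives the global rate. It would be interesting to see whether the same comparison shortens the analysis of adaptive and stochastic variants.

\end{document}
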